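# A Three-Point Proof of the Limit on Learning with Malicious Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kearns and Li proved that no algorithm can learn a distinct class to error below ε when its positive and negative examples suffer malicious errors at rate ε/(1+ε) or more. We give a shorter proof, in their two-oracle model and with their exact constant. It uses three domain points and computes one conditional probability.

The proof needs a weaker assumption than distinctness, and we show that the weaker assumption is necessary. The same argument extends their bound for positive-only learning to constant confidence, at the cost of a factor of two.

## 1 Introduction

This paper concerns the rate of adversarial error that can be survived in Valiant's distribution-free model of learning [8, 9]. A learner requests positive and negative examples of an unknown concept, and an adversary answers each request with probability β. The central limitation in this model is Theorem 1 of Kearns and Li [6]: under a mild condition on the class, error below ε is attainable only if β < ε/(1+ε), whatever the time and sample size. We give a simpler proof of that theorem. The algorithms and reductions of [6] are separate results and are not treated here.

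The original proof uses the *method of induced distributions*. It takes two concepts and four points, and specifies four target distributions and two adversaries. It then computes the four distributions that the learner can see and checks that they agree in pairs when β = ε/(1+ε). A further step handles larger β.

We keep its underlying idea, that the examples should not reveal the target, and make two changes. First, we let the concepts disagree on a single point, which both oracles occasionally return. A hypothesis must be accurate on positive and negative examples separately, so that one point suffices. Second, we define the learner's examples once, by the roll of a die, with no reference to a target. The target determines only which face of the die is called an error. No distributions then have to be matched, and all rates from ε/(1+ε) upward are covered together.

The shorter proof also identifies the exact scope of the theorem. Its assumption is that two different concepts share a positive point and a negative point. In Section 4 we show that a finite class without this property can be learned exactly at every rate below 1/2. In Section 5 we use a die with more faces to address a question of Kearns and Li on positive-only learning.

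We close with the related work. The shortest earlier proofs known to us concern a variant with one oracle for labeled examples, where two points suffice. See Cesa-Bianchi et al. [3] for this variant, Diochnos [4] for a recent presentation by induced distributions, and Servedio [7] for a survey. The two-point assumption is too weak when there are two oracles (Section 4), so that argument does not prove the theorem of [6]. The weights β, β, 1−2β of our die are, however, those of the induced distributions in [6] and in the one-oracle argument. Starting from one source that is compatible with two targets is also a familiar device. It underlies the lower bound for nasty noise of Bshouty, Eiron and Kushilevitz [2], as explained by Blanc [1]. Our contribution is the three-point construction for two oracles, its verification by conditioning, and the two consequences just described.

## 2 Definitions for learning with malicious errors

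We use the model of [6], writing the labels as + and −.

**Concepts and errors.** A concept is a function c : X → {+, −}, and a class C is a set of concepts. The way concepts are represented will play no role. A target c ∈ C comes with two *target distributions*: for each label b, a distribution D^b on the points that c labels b. A hypothesis h : X → {+, −}, which need not belong to C, has errors

$$e^b(h)=\Pr_{x\sim D^b}[h(x)\ne b],\qquad b\in\{+,-\}.$$

It is *ε-good* if both errors are less than ε.

**Malicious oracles.** Let 0 ≤ β < 1/2. The learner may request an example of either label a. With probability 1−β, independently of the past, the answer is a fresh draw from D^a. Otherwise an *error* occurs, and an adversary who knows the target chooses the answer. The adversary may choose any point, including one whose label really is a.

**Tolerated rates.** Fix 0 < ε < 1 and 0 < δ < 1/2. A possibly randomized algorithm *tolerates* rate β for C if, for every target in C, all target distributions and every adversary, it outputs an ε-good hypothesis with probability at least 1−δ. It may be told ε, δ and β. The supremum of the tolerated rates is denoted E_MAL(C).

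## 3 The absolute limit on the error rate

Call C *anchored* if two different concepts of C share a positive point and a negative point. Equivalently, there are c₊, c₋ ∈ C and points u, z₊, z₋ with the following labels:

| | u | z₊ | z₋ |
|---|---|---|---|
| c₊ | + | + | − |
| c₋ | − | + | − |

Kearns and Li call C *distinct* if there is in addition a fourth point, negative for c₊ and positive for c₋. Every distinct class is therefore anchored, and the following theorem contains their Theorem 1.

**Theorem 1** *If C is anchored, then every rate β tolerated for C satisfies*

$$\beta<\frac{\epsilon}{1+\epsilon}.$$

**Proof:** Suppose that algorithm A tolerates a rate β ≥ ε/(1+ε). Take a die whose faces +, −, ∗ have probabilities β, β, 1−2β. Run A, and whenever it requests label a, roll the die and

> answer u if the die shows a, and z_a otherwise.

Let h be the output. This experiment does not depend on a target.

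Now fix a label b, and call a roll an error if it shows the label opposite to b. Errors occur independently with probability β, and on every other roll the answer has the requested label under c_b. So A is using malicious oracles for c_b: the target distributions are the laws of the answers given no error, and on an error the adversary follows the displayed rule. The weight of u under D^b is

$$\Pr[\text{the die shows } b\mid\text{no error}]=\frac{\beta}{1-\beta}\ge\epsilon .$$

An ε-good hypothesis must therefore label u with b. Hence Pr[h(u) = b] ≥ 1−δ > 1/2 for both labels b, which is impossible. □

The proof places no restriction on running time, sample size, hypothesis class or the order of requests.

Three conventions matter when comparing Theorem 1 with the printed statement in [6]. The following remarks, which the proof does not use, show that each is forced.

**Confidence.** The condition δ < 1/2 is implicit in the proof in [6]. Without it, a class of two concepts could be learned at any rate by tossing a coin.

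**Strictness.** The conclusion is printed in [6] as E_MAL(C) < ε/(1+ε). What is proved there, as here, is strict inequality for each tolerated rate. For a finite anchored class the supremum itself equals ε/(1+ε).

To see this, suppose β < (1−β)α, and choose θ strictly between these two numbers. Draw a large sample from each oracle, and keep the concepts that disagree with less than a fraction θ of each sample. The target disagrees only when an error occurs. If e^b(h) ≥ α, then each request for label b independently produces an error-free answer contradicting h with probability at least (1−β)α. By the law of large numbers, with probability tending to 1 the target is kept and every concept kept is α-good. Taking α = ε shows that every β < ε/(1+ε) is tolerated.

**Randomized hypotheses.** Our learner may toss coins, but its hypothesis is a function. It is remarked in [6] that the results extend to hypotheses that toss coins when evaluated. For this theorem the constant then changes, as Cesa-Bianchi et al. [3] found in the one-oracle model (see also [1]).

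Indeed, if β/(1−β) ≥ 2ε, then in our proof an ε-good hypothesis for c_b must label u with b more than half the time. No hypothesis does so for both labels, so tolerated rates satisfy β < 2ε/(1+2ε). This is exact for a class of two concepts: apply the preceding test with α = 2ε, and predict with a uniformly random concept among those kept.

## 4 Learning classes that are not anchored

We next show that the assumption of Theorem 1 cannot be weakened. We use Hoeffding's inequality [5] in the following form: among m independent trials with success probability β < 1/2, at least half succeed with probability at most exp(−2m(1/2−β)²).

**Theorem 2** *Let C be a finite class that is not anchored. For every β < 1/2, the target can be identified exactly, with probability at least 1−δ, from*

$$m=\left\lceil\frac{\ln(2/\delta)}{2(1/2-\beta)^2}\right\rceil$$

*requests for each label.*

**Proof:** Say that h ∈ C *passes* if, for each label a, it gives label a to more than half of the m answers to requests for a. Output a concept that passes, or an arbitrary concept if none does.

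With probability at least 1−δ, errors occur on fewer than half of the requests for each label, and then the target c passes. Two strict majorities of the same sample intersect, so any h that passes shares a positive point and a negative point with c. Since C is not anchored, h = c. □

Finiteness is used only to carry out the search for h. Together, Theorems 1 and 2 say that a finite class obeys the Kearns–Li bound exactly when it is anchored. Distinctness does not give such a characterization: a class of nested sets is never distinct, but it may be anchored.

No class on a two-point domain is anchored, so the three points in our proof are the fewest possible. Theorem 2 also separates the two-oracle model from the one-oracle variant, whose bound needs only two concepts that agree at one point and differ at another [4]. The class of singletons on three points meets that condition. It is not anchored, however, so with two oracles it can be learned at every rate below 1/2.

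## 5 Limits on positive-only learning

An algorithm is *positive-only* if it never requests label −. Its hypothesis must still be ε-good. Following [6], call C *positive t-splittable* if there are c₁, …, c_t ∈ C and points u₁, …, u_t, v such that, among these points, c_j labels exactly u_j negative.

For such classes, Theorem 2 of [6] bounds the rate tolerated by positive-only algorithms by ε/(t−1). Its proof requires δ < 1/t, and Kearns and Li ask whether this restriction can be removed. The argument of Section 3 gives a bound for larger δ as well.

**Theorem 3** *Let C be positive t-splittable with t ≥ 2, and let k be an integer with ε(t−1) ≤ k < (1−δ)t. Then every rate β tolerated for C by a positive-only algorithm satisfies*

$$\beta<\frac{\epsilon}{k+\epsilon}.$$

**Proof:** An adversary can imitate a lower rate by sometimes drawing from D⁺, so it suffices to rule out β = ε/(k+ε). The lower bound on k gives tβ ≤ 1. Answer each request by rolling a die that returns each u_i with probability β, and v with the remaining probability. Let h be the output, and let R = {i : h(u_i) = −}.

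For target c_j, call a roll an error if it returns u_j, and let D⁻ be concentrated on u_j. Conditioning on no error gives a distribution D⁺ in which every other u_i has weight β/(1−β) = ε/k. If h is ε-good for this target, then j ∈ R and (|R|−1)ε/k < ε, so |R| ≤ k.

Thus any hypothesis is ε-good for at most k of the t targets. The t success probabilities therefore sum to at most k < (1−δ)t, and one of them is below 1−δ. □

For δ < 1/t, the choice k = t−1 recovers the bound of [6]. For ε ≤ 1/2 and any δ < 1/2, we may take k = ⌊t/2⌋ and obtain β < 2ε/(t−1). In this range the restriction on δ can thus be dropped at the cost of a factor of two. Exchanging the labels gives the same results for negative-only learning.
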